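# Exact $N-\mu$ stability conditions for hybrid AC/DC power systems with dual-port grid-forming control and undamped machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hybrid ac/dc power systems in which the converters use power-balancing dual-port grid-forming (GFM) control and some machines have no damping. The model has lossless ac lines, constant ac voltage magnitudes, linear device and dc network dynamics, and equal dc voltage droop gains within each dc subgrid. For this model, we replace the sufficient $N-\mu$ condition of Subotić and Groß by a graph condition that is necessary and sufficient for stability for all line parameters. It applies to any fixed device parameters, retains passive load buses, and also gives a region of attraction under sinusoidal ac power flow.

We then show that, if an ac subgrid with $k$ undamped machines violates the condition, some violation lies behind a cut of at most $2k-2+2\gamma$ nodes. Here $\gamma$ is the Euler genus of the subgrid after its converters and damped machines are joined to one extra node. This yields a sufficient cut condition with a sharp threshold, and an exact polynomial-time test when $k$, $\gamma$, and the number of outages are bounded. Without a bound on $\gamma$, the problem is coNP-complete, even for planar subgrids with two undamped machines each.

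## I. Introduction

Converter-dominated power systems still contain rotating machines. Some of them, such as synchronous condensers and flywheels, provide inertia but have no governor. If their losses are negligible, their oscillations must be damped through the network by other devices. Line parameters vary with the operating point and equipment can fail. It is therefore useful to know when the topology alone guarantees this damping.

Subotić and Groß [1] address this question for hybrid ac/dc systems under dual-port GFM control. Their main theorem certifies stability for all line parameters, after a prescribed number of outages, if a node removal algorithm succeeds on every ac subgrid. The condition is only sufficient. It also requires every node to be a device, so load buses are first eliminated by Kron reduction [2]. If all devices are attached to one connected network of load buses, the reduced graph is complete. No test on that graph can then certify a subgrid with two undamped machines.

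Related results fall into two groups. The first adds damping to the machines. Saba and Groß [3] model damper windings and obtain conditions that do not depend on the ac topology. They require every bus to contribute damping, which excludes undamped machines. The second group allows undamped nodes and is closest to this work. Koerts, Bürger, van der Schaft, and De Persis [4] show that a linear mass-spring-damper network is stable for all masses and springs if and only if it has no *richly balanced coloring*. They also show that finding such a coloring is NP-complete and that zero forcing is a sufficient test. Every node in [4] carries a mass, and treating load buses as masses can be very conservative (see Sec. VI-B).

We work with the device models and the gain condition of [1] and make three contributions.

1. Theorem 1 characterizes stability for all line parameters exactly, before and after outages. It extends the coloring idea of [4] to load buses, prescribed inertias, hybrid systems, and nonlinear lossless ac power flow.
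2. Proposition 4 shows that a maximal obstruction to stability has a small boundary. This gives the sharp cut condition of Theorem 2. For example, in a planar subgrid, two paths from each undamped machine to converters on the outer face, otherwise disjoint, exclude undamped oscillations after any single outage.
3. Theorem 3 makes the exact test polynomial when the number of undamped machines, a genus parameter, and the number of outages are bounded. It also shows that the genus bound cannot be dropped unless P = NP.

The use of planarity to restrict sign patterns is borrowed from work on the Colin de Verdière invariant [5], nodal domains on surfaces [6], and discrete unique continuation [7]. Disjoint paths play a related role for resistor networks with all terminals on a circle [8].

Sections II–IV describe the model, and Sec. V contains the results. Sec. VI applies them to two networks, and Sec. VII concludes.

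### Notation

Graphs are finite, simple, and undirected. For a node set $U$, $\mathcal G[U]$ is the induced subgraph and $\mathcal G-U$ is the graph with $U$ deleted. The boundary $\partial U$ is the set of nodes outside $U$ with a neighbor in $U$. A *single-edge node* has exactly one neighbor. A path may consist of one node, and disjoint paths share no node. The vector of ones is $\mathbf 1$.

The Euler genus of a graph is the least value of $2-\chi$ over the closed surfaces, of Euler characteristic $\chi$, in which it embeds. It does not increase under deletion or contraction. A bipartite graph with $n\ge3$ nodes and Euler genus at most $\gamma$ has at most $2n-4+2\gamma$ edges [9].

## II. Power system model

### A. Network topology and contingencies

The nodes are machines $\mathcal N_{\rm ac}$, converters $\mathcal N_{\rm c}$, dc nodes $\mathcal N_{\rm dc}$, and passive ac buses $\mathcal N_{\rm b}$. The first three types are called *devices*, and the last simply *buses*. The ac graph has node set $\mathcal N_{\rm ac}\cup\mathcal N_{\rm c}\cup\mathcal N_{\rm b}$, and the dc graph has node set $\mathcal N_{\rm dc}\cup\mathcal N_{\rm c}$. Their connected components are the *ac subgrids* and *dc subgrids*. An *island* is a component of the union of the two graphs that contains a device.

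Fix a security level $(\mu_{\mathcal N},\mu_{\mathcal E})$ and let $\mu:=\mu_{\mathcal N}+\mu_{\mathcal E}$. A *contingency* deletes at most $\mu_{\mathcal N}$ nodes, with their edges, and at most $\mu_{\mathcal E}$ further edges. It may be empty, and it may split the system.

### B. Network power flow

All variables are deviations from an operating point of the network under consideration. Let $\theta$ be the ac voltage angles, $v$ the dc voltages, $B$ the incidence matrix of the ac graph, and $\eta:=B^{\mathsf T}\theta$. The power injections are

$$P_{\rm ac}=Bf(\eta),\qquad P_{\rm dc}=L_{\rm dc}v. \tag{1}$$

Here $L_{\rm dc}$ is the dc Laplacian with conductances $g_e>0$, and $f$ acts edge by edge. We call $f_e$ *admissible* if it is real analytic on an open interval $J_e\ni0$, with $f_e(0)=0$ and $f_e'>0$ on $J_e$.

The *linear model* has $f_e(s)=b_es$, with susceptance $b_e>0$ and $J_e=\mathbb R$. The sinusoidal flow

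$$f_e(s)=b_e\big(\sin(\eta_e^\star+s)-\sin\eta_e^\star\big),\qquad |\eta_e^\star|<\pi/2,$$

is admissible on $J_e=\{s:|\eta^\star_e+s|<\pi/2\}$.

### C. Device models

We use the device models of [1] and add the power balance at the buses:

$$
\begin{aligned}
\dot\theta_l=\omega_l,\quad M_l\dot\omega_l&=-D_l\omega_l+P_l-P_{{\rm ac},l}, && l\in\mathcal N_{\rm ac},\\
C_l\dot v_l&=-G_lv_l+P_l-P_{{\rm ac},l}-P_{{\rm dc},l}, && l\in\mathcal N_{\rm c},\\
C_l\dot v_l&=-G_lv_l+P_l-P_{{\rm dc},l}, && l\in\mathcal N_{\rm dc},\\
0&=P_{{\rm ac},l}, && l\in\mathcal N_{\rm b}.
\end{aligned}\tag{2}
$$

The parameters satisfy $M_l,C_l>0$ and $D_l,G_l\ge0$. The last equation describes junctions and constant power loads.

Let $y_l=\omega_l$ for machines and $y_l=v_l$ for the other devices. The devices in a set $\mathcal N_{\rm g}$ have a responsive power source

$$T_{{\rm g},l}\dot P_l=-P_l-k_{{\rm g},l}y_l,\qquad T_{{\rm g},l},\,k_{{\rm g},l}>0. \tag{3}$$

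For all other devices we set $P_l=0$. A source with $k_{{\rm g},l}=0$ decays independently of the other states, so omitting it does not affect stability of the linear model. A device is *stabilizing* if $D_l>0$, $G_l>0$, or $l\in\mathcal N_{\rm g}$.

## III. Dual-port GFM control

Every converter uses the control law of [1],

$$\dot\theta_l=-m_{p,l}P_{{\rm ac},l}+k_{\theta,l}v_l,\qquad m_{p,l},\,k_{\theta,l}>0. \tag{4}$$

The gain condition of [1] is assumed throughout.

**Condition 1 (Consistent droop).** Converters in the same dc subgrid have the same gain $k_{\theta,l}$.

For a converter or dc node $l$, let $\kappa_l$ be the common gain of its dc subgrid. Set $\kappa_l=1$ for machines and in dc subgrids without converters. Contingencies preserve Condition 1.

A condenser with the damper winding model of [3] obeys $M\dot\omega=-P_{\rm ac}-\delta\dot P_{\rm ac}$ with $\delta>0$. The substitution $v=\omega+\delta P_{\rm ac}/M$ turns it into a converter without dc edges, with $C=M$, $k_\theta=1$, and $m_p=\delta/M$. Thus, the model also covers condensers whose damper windings one is willing to rely on.

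## IV. Overall power system model

Islands evolve independently. The state of an island is $\xi=(\eta,\omega,v,P)$, and it lies in

$$\mathcal X:=\{\xi:\ \eta\in\operatorname{im}B^{\mathsf T},\ \ \eta_e\in J_e\ \text{for all } e,\ \ P_{{\rm ac},l}=0\ \text{for all } l\in\mathcal N_{\rm b}\}.$$

The Jacobian of $P_{\rm ac}$ with respect to $\theta$ is the Laplacian $L(\eta)$ with positive weights $f_e'(\eta_e)$. Every ac subgrid of an island contains a device, so the principal submatrix of $L(\eta)$ indexed by the buses is positive definite. By the implicit function theorem, the bus angles are locally analytic functions of the device angles. Hence (1)–(4) define an analytic differential equation on $\mathcal X$. For linear flows and $\mathcal N_{\rm b}=\emptyset$, this is the model of [1].

**Definition 1 ($N-\mu$ stability).** Fix the device parameters and control gains. The system is *$N-\mu$ stable* if, after every contingency, the linear model of every island that contains a stabilizing device is asymptotically stable for all $b_e,g_e>0$.

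The other islands are excluded because they are never asymptotically stable (see the proof of Theorem 1). Under Assumptions 1 and 2 of [1], every contingency leaves a single island with a stabilizing device. Definition 1 then gives the conclusion of [1, Thm. 1].

## V. Stability analysis

The following example shows why we keep the buses in the model.

**Example 1 (Kron reduction loses information).** Take two adjacent buses, and attach one undamped machine and one stabilizing converter to each. The Kron-reduced graph is complete. If its weights are all equal and the inertias agree, the two machines can swing against each other forever while the converters stay at rest. However, no choice of the five physical susceptances produces such weights. Theorem 1 will show that this network is always stable.

### A. $N-\mu$ stability conditions

The conditions refer to one ac subgrid $\mathcal G$ with node set $\mathcal N$.

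**Definition 2 (Partition of an ac subgrid).** The set $\mathcal D$ consists of all converters and all stabilizing machines in $\mathcal N$. The set $\mathcal C$ consists of the remaining, *undamped*, machines. The set $\mathcal B$ consists of the buses.

**Definition 3 (Balanced pair).** Let $X^+,X^-\subseteq\mathcal N$ be disjoint and nonempty. Their *support* is $S:=X^+\cup X^-$, and their *domains* are the components of $\mathcal G[X^+]$ and of $\mathcal G[X^-]$. The pair is *balanced* if

- (B1) $S\cap\mathcal D=\emptyset$,
- (B2) every node of $\partial S$ has a neighbor in $X^+$ and a neighbor in $X^-$, and
- (B3) every domain contains a node of $\mathcal C$.

The two sets represent regions that swing in opposite directions, and (B2) allows their power flows to cancel on the boundary. Properties (B1) and (B2) are those of the colorings in [4]. Property (B3) accounts for the buses, which cannot drive an oscillation. In Example 1, (B2) at the converters keeps both buses out of $S$. Then (B2) at the buses keeps both machines out of $S$, so there is no balanced pair.

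To exclude balanced pairs without searching for them, we need a measure of how far the subgrid is from planar.

**Definition 4 (Genus of a subgrid).** For $\mathcal D_0\subseteq\mathcal D$, let $\gamma(\mathcal D_0)$ be the Euler genus of the graph obtained from $\mathcal G$ by adding a *hub* node adjacent to all nodes of $\mathcal D_0$.

In particular, $\gamma(\mathcal D_0)=0$ if $\mathcal G$ can be drawn without crossings with $\mathcal D_0$ on the outer face. All other devices may lie anywhere.

For $U\subseteq\mathcal N$, let $j(U):=|U\cap\mathcal C|$. Let $p(U)$ be the number of single-edge nodes in $U\cap\mathcal C$ whose neighbor is outside $U$.

**Condition 2 (Cut condition).**

1. No two single-edge nodes of $\mathcal C$ have the same neighbor.
2. There is a set $\mathcal D_0\subseteq\mathcal D$ such that every $U\subseteq\mathcal N\setminus\mathcal D_0$ with $j(U)\ge2$ and $p(U)<j(U)$ satisfies

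$$|\partial U|\ \ge\ 2j(U)-p(U)-1+2\gamma(\mathcal D_0)+\mu. \tag{5}$$

The first requirement is unavoidable, since two such nodes form a balanced pair.

Given $\mathcal D_0$ and $\gamma(\mathcal D_0)$, the second requirement can be checked in polynomial time without enumerating contingencies. Define the *terminal* $\tau(c)$ of $c\in\mathcal C$ as its neighbor if $c$ is a single-edge node, and as $c$ itself otherwise. The relevant sets $U$ are those containing $\{c,\tau(c),c'\}$ for some distinct $c,c'\in\mathcal C$. The function $|\partial U|-2j(U)+p(U)$ is submodular, because $|U\cup\partial U|$ is a coverage function and $p$ is a directed cut function. Hence fewer than $|\mathcal C|^2$ submodular minimizations suffice, and each takes polynomial time [10].

### B. Asymptotic stability of hybrid ac/dc power systems

We use the LaSalle function of [1], with its quadratic angle term replaced by the usual potential energy $\Phi_e(s):=\int_0^sf_e$:

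$$V:=\sum_e\Phi_e(\eta_e)+\sum_{l\in\mathcal N_{\rm ac}}\frac{M_l\omega_l^2}{2}+\sum_{l\in\mathcal N_{\rm c}\cup\mathcal N_{\rm dc}}\frac{\kappa_lC_lv_l^2}{2}+\sum_{l\in\mathcal N_{\rm g}}\frac{\kappa_lT_{{\rm g},l}P_l^2}{2k_{{\rm g},l}}.$$

All sums run over one island. Let $c^\star\in(0,\infty]$ be the smallest limit of any $\Phi_e$ at an end of $J_e$. For the linear model, or if there is no ac edge, $c^\star=\infty$.

**Proposition 1 (LaSalle function).** The function $V$ is positive definite, and $\{\xi\in\mathcal X:V\le c\}$ is compact for every $c<c^\star$. Along trajectories,

$$
\begin{aligned}
\dot V=&-\sum_{l\in\mathcal N_{\rm c}}m_{p,l}P_{{\rm ac},l}^2-\sum_{l\in\mathcal N_{\rm ac}}D_l\omega_l^2-\sum_{l\in\mathcal N_{\rm c}\cup\mathcal N_{\rm dc}}\kappa_lG_lv_l^2\\
&-\sum_{\text{dc edges }e=\{l,m\}}\kappa_lg_e(v_l-v_m)^2-\sum_{l\in\mathcal N_{\rm g}}\frac{\kappa_lP_l^2}{k_{{\rm g},l}}\ \le\ 0 .
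\end{aligned}\tag{6}
$$

**Proposition 2 (Largest invariant set).** Suppose that an island contains a stabilizing device and that none of its ac subgrids has a balanced pair. Then $\xi\equiv0$ is the only bounded trajectory on $[0,\infty)$ with $\dot V\equiv0$.

**Proposition 3 (Undamped oscillations).** Suppose that an ac subgrid has a balanced pair. For any device parameters and any $\nu>0$, there are susceptances for which the linear model has a nonzero sinusoidal solution of angular frequency $\nu$.

The proofs are in the Appendix. Together they give the exact stability criterion.

**Theorem 1 (Exact stability condition).** Fix any device parameters and control gains satisfying Condition 1. For an island left by any contingency, the following are equivalent.

1. The linear model is asymptotically stable for all $b_e,g_e>0$.
2. For all admissible $f_e$ and all $g_e>0$, the origin is asymptotically stable and attracts every $\xi\in\mathcal X$ with $V(\xi)<c^\star$.
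3. The island contains a stabilizing device, and none of its ac subgrids has a balanced pair.

Hence the system is $N-\mu$ stable if and only if no contingency leaves a balanced pair in an island with a stabilizing device.

*Proof.* Assume 3. By Proposition 1, the origin is stable and each set $\{V\le c\}$ with $c<c^\star$ is compact and forward invariant. LaSalle's invariance principle and Proposition 2 give 2. Statement 1 is a special case of 2.

Now assume that 3 fails. If there is no stabilizing device, then $\eta=0$, $\omega_l=\varepsilon$, $v_l=\varepsilon/\kappa_l$ is an equilibrium for every $\varepsilon$ and all line parameters. If there is a balanced pair, Proposition 3 gives a solution that does not converge. In both cases 1 fails. ∎

A balanced pair can have a long boundary. The next result, proved in the Appendix, shows that it can be enlarged until its boundary is short.

**Proposition 4 (Small boundary).** Let $\mathcal G$ be a connected graph whose nodes are partitioned into $\mathcal B$, $\mathcal C$, and $\mathcal D$. Consider a balanced pair whose support $S$ is maximal under inclusion. Let $p$ be the number of nodes of $\partial S$ that are adjacent to a single-edge node in $S$. Then $\mathcal G-S$ contains $|\partial S|$ disjoint paths from $\partial S$ to $\mathcal D$, and

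$$|\partial S|\ \le\ \min\big\{|\mathcal D|,\ \ 2j(S)-p-2+2\gamma(\mathcal D)\big\}. \tag{7}$$

Call an ac subgrid of the intact system *secure* if no contingency leaves a component of it with a balanced pair. By Theorem 1, a system whose ac subgrids are all secure is $N-\mu$ stable.

**Theorem 2 (Stability from cuts).** An ac subgrid that satisfies Condition 2 is secure. In particular, if Condition 1 holds and every ac subgrid satisfies Condition 2, the system is $N-\mu$ stable.

*Proof.* Suppose that a contingency leaves a component $\mathcal G'$ of $\mathcal G$ with a balanced pair. Relabel the nodes of $\mathcal D\setminus\mathcal D_0$ as buses. The pair remains balanced, so we can choose a balanced pair of the relabeled $\mathcal G'$ with maximal support $S\subseteq\mathcal N\setminus\mathcal D_0$. Let $Z$ be its boundary in $\mathcal G'$, and evaluate $\partial S$, $j(S)$, and $p(S)$ in $\mathcal G$.

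By (B3), $j(S)\ge2$. Each node counted by $p(S)$ keeps its edge in $\mathcal G'$, because $\mathcal G'$ is connected and has at least two nodes. By Condition 2.1, these nodes have distinct neighbors in $Z$. If $p(S)=j(S)$, then every domain consists of one such node, and its neighbor violates (B2). Thus $p(S)<j(S)$, and (5) applies to $S$.

Deletions do not increase the Euler genus, so Proposition 4 gives

$$|Z|\le2j(S)-p(S)-2+2\gamma(\mathcal D_0).$$

A node of $\partial S\setminus Z$ has either been deleted or lost an edge to $S$. Different nodes account for different deletions, so $|\partial S|\le|Z|+\mu$. This contradicts (5). ∎

**Corollary 1 (Disjoint paths).** Let $\mathcal D_0\subseteq\mathcal D$ and $q\ge\max\{2,\ \mu+2\gamma(\mathcal D_0)+1\}$. Suppose that each $c\in\mathcal C$ has $q$ paths from $\tau(c)$ to $\mathcal D_0$ that pairwise share only $\tau(c)$, and that paths of different machines are disjoint. Then the subgrid is secure. If $\mu=\gamma(\mathcal D_0)=0$ and $q=2$, one of the $2|\mathcal C|$ paths may be omitted.

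*Proof.* The terminals are distinct, so Condition 2.1 holds. Let $U$ be as in Condition 2.2, and write $j=j(U)$ and $p=p(U)$. Each of the $j-p\ge1$ machines of $U\cap\mathcal C$ with terminal in $U$ contributes $q$ nodes to $\partial U$, one on each path. Each of the other $p$ machines contributes its terminal. Hence

$$|\partial U|\ge q(j-p)+p\ge2j-p+q-2,$$

which implies (5). Omitting one path lowers this count by at most one. ∎

Corollary 1 uses no information about the remaining lines beyond the genus bound. The next corollary holds for any genus.

**Corollary 2 (Simple network structures).** An ac subgrid is secure in each of the following cases.

1. It contains at most one undamped machine.
2. The nodes of $\mathcal C$ can be ordered as $c_1,\dots,c_k$ so that each $c_r$ has $\mu+1$ neighbors in $\mathcal D$ whose other neighbors all lie in $\mathcal D\cup\{c_1,\dots,c_{r-1}\}$.

*Proof.* Case 1 follows from (B3). In case 2, suppose that a contingency leaves a balanced pair, and take the least $r$ with $c_r\in S$. One of the $\mu+1$ neighbors survives together with its edge to $c_r$. It has exactly one neighbor in $S$, contrary to (B2). ∎

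Case 1 extends the topology independent result [1, Cor. 2], which allows no undamped machine. A successful run of [1, Algorithm 1] produces an ordering as in case 2, but with $\max\{\mu_{\mathcal N},\mu_{\mathcal E}\}$ in place of $\mu$. Thus, we recover [1, Thm. 1] when $\mu_{\mathcal N}=0$ or $\mu_{\mathcal E}=0$. For mixed contingencies the maximum is not sufficient, as shown in Sec. V-D.

### C. Complexity of the exact condition

**Theorem 3 (Complexity).** Consider systems that satisfy Condition 1.

1. For fixed $\mu$ and $z$, $N-\mu$ stability can be decided in polynomial time if every ac subgrid satisfies $\min\{|\mathcal D|,\ 2|\mathcal C|+2\gamma(\mathcal D)\}\le z$.
2. In general, deciding $N-\mu$ stability is coNP-complete. This holds even for $\mu=0$ and two planar ac subgrids with two undamped machines each.

The proof is in the Appendix. The degree of the polynomial in part 1 depends on $\mu$ and $z$, so Condition 2 is the more practical test.

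### D. Illustrative examples

In these examples all converters are stabilizing and $\mathcal D_0=\mathcal D$.

*1) Sharpness in the number of machines.* Take undamped machines $c_1,\dots,c_k$ with $k\ge2$. For each $r<k$, add two converters adjacent to $c_r$ and $c_{r+1}$. This chain of 4-cycles has $\gamma(\mathcal D)=0$. Every proper subset $U$ of $\mathcal C$ satisfies $|\partial U|\ge2j(U)$, whereas $|\partial\mathcal C|=2k-2$. For $\mu=0$, (5) therefore fails for only one set, and only by one. The machines with odd and with even index form a balanced pair.

*2) Sharpness in $\gamma$ and $\mu$.* Take two undamped machines, $2+2\gamma$ converters adjacent to both, and $\mu$ converters adjacent only to the first. With the hub, the first group of converters gives $K_{3,2+2\gamma}$, which has Euler genus $\gamma$ [9]. The other converters can be drawn in a face incident with both the hub and the first machine. Here $|\partial\mathcal C|=2+2\gamma+\mu$, so (5) again fails by one. A contingency can remove or disconnect the $\mu$ extra converters, and the two machines then form a balanced pair.

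*3) Mixed contingencies.* Let converters $a_1,\dots,a_4$ and an undamped machine $c_1$ form a complete graph. Join a second undamped machine $c_2$ to $a_3$, $a_4$, and $c_1$. The graph is 3-connected, and Assumptions 1 and 2 of [1] hold for $\mu_{\mathcal N}=\mu_{\mathcal E}=1$.

With the threshold $\max\{\mu_{\mathcal N},\mu_{\mathcal E}\}+1=2$ from the arXiv version of [1], Algorithm 1 removes $c_1$ using $a_1,a_2$, and then $c_2$ using $a_3,a_4$. However, after deleting $a_1$ and the edge $\{a_2,c_1\}$, the pair $(\{c_1\},\{c_2\})$ is balanced. The system is therefore not $N-\mu$ stable. Corollary 2 shows that replacing the maximum by the sum repairs the statement.

## VI. Case study

We apply the results analytically to two networks. Condensers are undamped, converters are stabilizing, and every device is a single-edge node attached to a bus.

### A. IEEE 9-bus network

This network is a ring of six buses, three of which carry a device behind a transformer. Attach an HVDC converter to a fourth bus, and let the other devices be one converter and two condensers. Let $w_1,w_2$ be the converter buses and $u_1,u_2$ the condenser buses.

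If condensers and converters alternate around the ring, consider the two open arcs between $w_1$ and $w_2$, each together with its condenser. They form a balanced pair, so some susceptances produce an undamped oscillation.

Otherwise, the cyclic order can be taken to be $w_1,u_1,u_2,w_2$. Suppose that a balanced pair exists. By (B2) at the converters, $w_1,w_2\notin S$. By (B3), the arc between them that has no condenser also avoids $S$. Applying (B2) bus by bus from $w_1$ to $u_1$, and from $w_2$ to $u_2$, excludes all these buses from $S$. Then (B3) excludes the buses between $u_1$ and $u_2$. Only the condensers remain, and (B2) fails at $u_1$.

Thus, the intact network is stable for all susceptances exactly when the devices do not alternate. Both arrangements have the same complete Kron-reduced graph.

### B. Large meshed network

Take an $n\times n$ square lattice of buses. Attach $k\ge2$ condensers to arbitrary buses in distinct rows, and attach a converter to both ends of each of these rows. The rows provide the paths of Corollary 1 with $q=2$ and $\gamma(\mathcal D)=0$. Hence $2k$ converters give $N-1$ stability, for a node or an edge outage, regardless of $n$.

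Neither earlier criterion certifies even the intact network when $n>2k+1$. The Kron-reduced graph is complete, and any two condensers form a balanced pair in it. So neither [1] nor [4] succeeds on that graph.

One could instead apply [4] to the unreduced graph and treat the buses as undamped masses. The unit-weight lattice Laplacian has the eigenvalues

$$4-2\cos(\pi a/n)-2\cos(\pi b/n),\qquad 0\le a,b<n,$$

so the eigenvalue $4$ has multiplicity $n-1$. For $n>2k+1$, some corresponding eigenvector vanishes at all $2k$ converter buses. Give each device the sign of this eigenvector at its bus. The resulting sign pattern is a richly balanced coloring, so this test fails as well.

## VII. Conclusion and outlook

For the reduced-order model of [1], extended by passive buses and nonlinear lossless ac lines, we characterized the topologies that are stable for all line parameters. Maximal obstructions lie behind small cuts. This led to a sharp sufficient $N-\mu$ condition, and to an exact polynomial-time test when the number of undamped machines, the genus parameter, and the number of outages are bounded.

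The results do not quantify the decay rate, and a balanced pair shows only that some susceptances are unsafe. The region of attraction refers to an operating point of the post-contingency network, whose existence is assumed. Ac line losses, voltage dynamics, and current limits are not covered. We also do not know whether the exact test is polynomial when $\gamma(\mathcal D)=0$ and the number of undamped machines is unbounded.

## Appendix

*Proof of Proposition 1.* Each $\Phi_e$ is strictly convex with minimum $\Phi_e(0)=0$. For $c<c^\star$, the set $\{\Phi_e\le c\}$ is a compact subset of $J_e$. The other terms of $V$ are positive definite quadratic forms, and the equality constraints in $\mathcal X$ are closed. This proves the first two claims.

The potential energy has derivative $f(\eta)^{\mathsf T}B^{\mathsf T}\dot\theta=P_{\rm ac}^{\mathsf T}\dot\theta$. The buses contribute nothing, so this equals

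$$\sum_{l\in\mathcal N_{\rm ac}}P_{{\rm ac},l}\,\omega_l+\sum_{l\in\mathcal N_{\rm c}}P_{{\rm ac},l}(\kappa_lv_l-m_{p,l}P_{{\rm ac},l}).$$

Differentiate the other terms of $V$ using (2) and (3). The products $\kappa_ly_lP_{{\rm ac},l}$ and $\kappa_ly_lP_l$ cancel. Since $\kappa_l$ is constant on each dc subgrid, $\sum_l\kappa_lv_lP_{{\rm dc},l}$ equals the sum over dc edges in (6). The remaining terms are those listed in (6). ∎

The proofs of Propositions 2 and 4 use the following form of the maximum principle.

**Lemma 1.** Let $L$ be the Laplacian of a graph with positive weights $b_{lm}$, and let $x$ be a real vector.

1. If $x_l=(Lx)_l=0$, then $l$ has a neighbor with positive value if and only if it has one with negative value.
2. Let $K$ be a component of the subgraph induced by $\{x>0\}$ or by $\{x<0\}$. If an edge leaves $K$, then $(Lx)_l\ne0$ for some $l\in K$.

*Proof.* In part 1, $\sum_mb_{lm}x_m=0$. In part 2, $\sum_{l\in K}(Lx)_l$ is the sum of $b_{lm}(x_l-x_m)$ over the edges with $l\in K$ and $m\notin K$. These terms are nonzero and have the same sign. ∎

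*Proof of Proposition 2.* We first show that $v=0$ and that the nodes of $\mathcal D$ are at rest. By (6), we have

- $P=0$, $D_l\omega_l=0$, and $G_lv_l=0$,
- $P_{{\rm ac},l}=0$ at every converter, and
- equal voltages within each dc subgrid, so that $P_{\rm dc}=0$.

Together with (3), this gives $y_l=0$ at every stabilizing device. By (2), $v$ is constant in time and $P_{{\rm ac},l}=0$ at every stabilizing machine. Thus, in each ac subgrid, every $l\in\mathcal D$ has zero injection and constant frequency $\dot\theta_l$. For a converter, this frequency is $\kappa_lv_l$.

Every ac subgrid has $\mathcal D\ne\emptyset$. Indeed, it either contains a converter or is the whole island, and in the latter case it contains the stabilizing device. Since $\eta$ is bounded, the constant frequencies within one ac subgrid coincide. Assign this common value to the ac subgrid, and assign the value $\kappa_lv_l$ to each dc subgrid. Each converter forces the values of its two subgrids to agree. The island is connected, so all values agree, and the stabilizing device makes them zero. Hence $v=0$, and $\dot\theta_l=0$ on $\mathcal D$.

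Now fix an ac subgrid and let $x(t):=\dot\theta(t)$ on its nodes. Then $\dot P_{\rm ac}=L(\eta)x$, and therefore

$$(L(\eta)x)_l=0\quad(l\notin\mathcal C),\qquad (L(\eta)x)_l=-M_l\ddot x_l\quad(l\in\mathcal C).$$

Suppose that $x\not\equiv0$. The entries of $x$ are analytic in $t$. Hence there is a time at which every entry that is not identically zero is nonzero. At that time, $(L(\eta)x)_l=0$ whenever $l\notin\mathcal C$ or $x_l=0$.

Let $X^\pm:=\{l:\pm x_l>0\}$ at that time. Property (B1) holds, and Lemma 1.1 gives (B2). The subgrid is connected, $S\neq\emptyset$, and $\mathcal D\ne\emptyset$. Thus $\partial S\ne\emptyset$, so both $X^+$ and $X^-$ are nonempty. An edge leaves every domain, so Lemma 1.2 gives (B3). The pair is balanced, which is a contradiction.

Hence $x\equiv0$ in every ac subgrid. It follows that $\omega=0$ and, by (2), that $P_{\rm ac}=0$. Finally, $0=\theta^{\mathsf T}P_{\rm ac}=\sum_e\eta_ef_e(\eta_e)$ implies $\eta=0$. ∎

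*Proof of Proposition 3.* Let $\hat M$ be the diagonal matrix with entries $M_l$ on $\mathcal C$ and zero elsewhere. We construct a Laplacian $L$ of the subgrid and a vector $x$, positive on $X^+$, negative on $X^-$, and zero elsewhere, such that

$$Lx=\nu^2\hat Mx. \tag{8}$$

First prescribe the flows on the edges that leave the domains. Every edge from $X^+$ to $X^-$ carries flow $1$. Suppose that $l\in\partial S$ has $a^\pm$ neighbors in $X^\pm$, where $a^\pm\ge1$ by (B2). Each edge from $X^+$ to $l$ carries $1/a^+$, and each edge from $l$ to $X^-$ carries $1/a^-$. These flows cancel at $l$.

Fix a domain $K$, and let $r\in\mathbb R^K$ collect the prescribed net outflows of its nodes. An edge leaves $K$, so $\mathbf 1^{\mathsf T}r$ is positive if $K\subseteq X^+$ and negative if $K\subseteq X^-$. Let $L_K$ be the unit-weight Laplacian of $\mathcal G[K]$, and let $\hat M_K$ be the corresponding block of $\hat M$. Give every edge inside $K$ the weight $\beta$. On $K$, (8) then reads

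$$\beta L_Kx_K+r=\nu^2\hat M_Kx_K.$$

By (B3), $\mathbf 1^{\mathsf T}\hat M_K\mathbf 1>0$. We look for a solution $x_K=\alpha\mathbf 1+u$, where

$$\alpha:=\frac{\mathbf 1^{\mathsf T}r}{\nu^2\,\mathbf 1^{\mathsf T}\hat M_K\mathbf 1},\qquad u\in\mathcal U:=\{u:\mathbf 1^{\mathsf T}\hat M_Ku=0\}.$$

The equation becomes

$$(\beta L_K-\nu^2\hat M_K)u=\nu^2\alpha\hat M_K\mathbf 1-r,$$

and its right-hand side lies in $\mathbf 1^\perp$. Since $K$ is connected and $\mathbf 1\notin\mathcal U$, the matrix $L_K$ maps $\mathcal U$ bijectively onto $\mathbf 1^\perp$. Moreover, $\hat M_K$ maps $\mathcal U$ into $\mathbf 1^\perp$. For large $\beta$ there is therefore a solution $u=O(1/\beta)$, and all entries of $x_K$ have the sign of $\alpha$.

Do this for every domain and set $x=0$ outside $S$. Every prescribed flow runs from a larger to a smaller value of $x$. Define the weight of its edge as the flow divided by this difference, and give the edges outside $S$ weight $1$. All weights are positive and (8) holds.

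By (B1) and (8), $x=0$ on $\mathcal D$ and $Lx=0$ on $\mathcal D\cup\mathcal B$. Hence $\theta(t)=x\cos\nu t$ on this subgrid, with $\omega_l=\dot\theta_l$ and all other variables zero, solves the linear model. ∎

*Proof of Proposition 4.* Write $Z=\partial S$ and $\mathcal H=\mathcal G-S$. Suppose that $\mathcal H$ does not contain $|Z|$ disjoint paths from $Z$ to $\mathcal D$. By Menger's theorem, some node set $T$ of $\mathcal H$ with $|T|<|Z|$ meets all such paths. Let $W$ be the set of nodes reachable from $Z\setminus T$ in $\mathcal H-T$. Then $W\cap\mathcal D=\emptyset$ and $Z\subseteq W\cup T$. All neighbors of $W$ in $\mathcal H$ lie in $W\cup T$.

Let $L'$ be the unit-weight Laplacian of $\mathcal H$. For vectors $h$ supported on $W$, consider the equations

$$(L'h)_l=0,\qquad l\in(W\cup T)\setminus Z.$$

There are $|W|+|T|-|Z|<|W|$ equations, so a solution $h\ne0$ exists. Outside $W\cup T$, $(L'h)_l=0$ holds automatically. Thus, it holds at every node of $\mathcal H$ outside $Z$.

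Add $\{h>0\}$ to $X^+$ and $\{h<0\}$ to $X^-$. The enlarged pair is balanced:

- Property (B1) holds because $W\cap\mathcal D=\emptyset$.
- A boundary node that belongs to $Z$ still has neighbors of both signs. Any other boundary node has no neighbor in $S$, and Lemma 1.1 applies to it. This gives (B2).
- Let $K$ be a component of the subgraph induced by $\{h>0\}$ or by $\{h<0\}$. If $K\cap Z=\emptyset$, then an edge of $\mathcal H$ leaves $K$, because $K$ is reachable from $Z$. This contradicts Lemma 1.2. So $K$ contains a node of $Z$, which joins $K$ to an old domain of the same sign. This gives (B3).

This contradicts the maximality of $S$. Hence the $|Z|$ disjoint paths exist, one starting at each node of $Z$. In particular, $|Z|\le|\mathcal D|$.

Let $s$ be the number of domains. By (B3), $2\le s\le j(S)$. Add the hub adjacent to $\mathcal D$, and contract each domain and each of the $|Z|$ paths to one node. Retain only the simple bipartite graph with the contracted paths on one side and the contracted domains and the hub on the other. Its Euler genus is at most $\gamma(\mathcal D)$. Each contracted path has at least three neighbors: the hub and, by (B2), a domain of each sign.

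For each of the $p$ nodes in the statement, choose an adjacent single-edge node in $S$. Each chosen node is a domain by itself and has degree one in the bipartite graph. Deleting these domains leaves at least $3|Z|-p$ edges on $|Z|+s+1-p$ nodes. Since $p\le|Z|$, at least three nodes remain. The edge bound for bipartite graphs gives

$$3|Z|-p\le2(|Z|+s+1-p)-4+2\gamma(\mathcal D).$$

Thus $|Z|\le2s-p-2+2\gamma(\mathcal D)$, and (7) follows. ∎

*Proof of Theorem 3.1.* We use the following result of Robertson and Seymour [11]. Given a graph and node sets $R_1,\dots,R_t$ of bounded total size, one can decide in polynomial time whether there are pairwise disjoint connected subgraphs containing $R_1,\dots,R_t$, respectively.

There are polynomially many contingencies, and the bound $z$ is inherited by the subgrids they leave. By Theorem 1, it suffices to test such a subgrid, with $\mathcal D\ne\emptyset$, for a balanced pair.

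For a node set $Z$, let $W_Z$ be the union of the components of $\mathcal G-Z$ that avoid $\mathcal D$. We claim that a balanced pair exists if and only if, for some $Z$ with $1\le|Z|\le z$, there are disjoint sets $Y^+,Y^-\subseteq W_Z$ such that

- every node of $Z$ has a neighbor in each of them, and
- every component of $\mathcal G[Y^+]$ and of $\mathcal G[Y^-]$ meets $\mathcal C$.

If a balanced pair exists, take one with maximal support and set $Z=\partial S$ and $Y^\pm=X^\pm$. Proposition 4 gives $|Z|\le z$. Conversely, as long as an unassigned node of $W_Z$ has a neighbor in $Y^+$ or $Y^-$, add it to one such set. When this stops, the boundary of $Y^+\cup Y^-$ is $Z$, and the pair is balanced.

To test for $Y^\pm$, enumerate $Z$ and one neighbor of each sign for every node of $Z$. Enumerate also a partition of these neighbors into groups of equal sign, and one node of $\mathcal C$ for each group. There are polynomially many choices. Each asks for disjoint connected subgraphs of $\mathcal G[W_Z]$ containing at most $4z$ prescribed nodes in total, so the result of [11] applies. ∎

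*Proof of Theorem 3.2.* By Theorem 1, a contingency and a balanced pair certify that a system is not $N-\mu$ stable. Hence the problem is in coNP.

It is NP-complete to decide whether a 3-connected cubic planar graph $H$ has a Hamiltonian cycle [12]. The dual $H^*$ of such a graph is a simple plane triangulation whose triangular faces correspond to the nodes of $H$. For an edge $e$ of $H$, build a planar ac subgrid $\mathcal G_e$ from $H^*$ as follows. Place a stabilizing converter in every face and join it to the three corners. Let the two ends of the edge dual to $e$ be undamped machines, and let all other nodes of $H^*$ be buses. We show that $\mathcal G_e$ has a balanced pair if and only if $H$ has a Hamiltonian cycle through $e$.

Given such a cycle, let $X^+$ and $X^-$ be the faces of $H$ inside and outside it. Each set is connected in $H^*$ and contains one machine. Every converter is adjacent to both, so the pair is balanced.

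Conversely, take a balanced pair. There are only two machines, so by (B3) each of $X^+$ and $X^-$ is connected in $H^*$ and contains one of them. By (B2) at the converters, every face of $H^*$ with a corner in $S$ has corners in both sets.

Suppose that some node of $H^*$ is outside $S$. Then some such node $l$ has a neighbor in $S$. Consecutive neighbors of $l$ span a face with $l$, so the neighbors of $l$ alternate between $X^+$ and $X^-$. Their number is even and at least three, hence at least four. A path in $X^+$ between the first and third neighbors, together with $l$, forms a cycle that separates the second neighbor from the fourth. This contradicts the connectedness of $X^-$.

Thus, $X^+$ and $X^-$ partition $H^*$ into two connected sets. By planar duality, the edges between them correspond to a cycle of $H$. This cycle visits every node of $H$, because every face of $H^*$ has corners in both sets. It contains $e$, because the two machines lie in different sets.

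Finally, choose two edges $e_1,e_2$ at one node of $H$. Every Hamiltonian cycle uses at least one of them. Join a converter of $\mathcal G_{e_1}$ to a converter of $\mathcal G_{e_2}$ by a dc edge, and give all converters equal gains. For $\mu=0$, this system is $N-\mu$ stable if and only if $H$ is not Hamiltonian. ∎
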